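# Limits of Signal Region Detection under Gaussian Noise with Exponential Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spatial CUSUM of Zhang and Zhu looks for a weak signal on an irregular region, and its theory assumes independent noise. We ask what any method can achieve under the dependent noise of their simulations, a Gaussian field with covariance $\exp(-\|s-s'\|/r)$. The grid has $n=N^d$ sites, $d\in\{2,3\}$, and the baseline mean, the signal strength $\Delta\le1$ and the range $r\ge1$ are known. Suppose the region fills a small fixed fraction of the grid and has perimeter $O(N^{d-1})$. We prove that the smallest detectable $\Delta^2$ is $\min\{(r/N)^d,\ r^{-1}N^{1-d/2}\}$, up to logarithmic factors. For long ranges this exceeds the threshold for balls or boxes by a factor $\sqrt n$, again up to logarithms. The lower bound constructs random Lipschitz surfaces whose signed overlap has square-root cancellation. In the plane we also find the minimax misclassification rate up to constants, apart from two transition windows in $r\Delta^2$. For $n^{-1/2+\kappa}\le\Delta\le n^{-1/6-\kappa}$ with fixed $\kappa>0$, recovery is first consistent, then impossible, and then exact as $r$ increases.

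## 1 Introduction

In brain imaging and disease surveillance, a signal is often a small rise of the mean on a region of unknown shape, and the noise at nearby sites is correlated. Zhang and Zhu (2019) proposed the Spatial CUSUM (SCUSUM) for such regions. It pools observations in blocks and so needs no list of candidate shapes. In their simulations with exponential covariance, errors increased with the range. They suggested using larger blocks and left a theory for dependent noise to future work. How much of this loss could a better method avoid?

One line of earlier work concerns independent noise. Korostelev and Tsybakov (1993) developed minimax theory for recovering regions, and Wang and Zheng (2025) gave localization rates for multiple regions. Arias-Castro et al. (2011) showed that thick clusters of unknown shape are essentially as easy to detect as balls. Thin objects behave differently. Arias-Castro et al. (2008) showed that a planar path can hide in noise, using the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). Chatterjee and Zeitouni (2018) gave tests for paths with an unknown starting point.

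A second line allows dependence. Hall and Jin (2010) showed that correlation can help to detect sparse signals. For a bump in a fixed stationary time series, Enikeeva et al. (2020) found that the long-run variance determines the detection boundary. Keshavarz et al. (2018) treated a changepoint in a densely sampled one-dimensional Gaussian process, where decorrelation exposes the jump. Bonnerjee et al. (2026) localized rectangles under general short-range spatial dependence. To our knowledge, the cost of an unknown boundary shape has not been determined when the range grows with the grid.

In this paper we determine that cost, up to logarithmic factors, for Gaussian noise with known exponential covariance in dimensions two and three. Strong correlation moves the information from the interior of the region to its boundary, and we construct regions whose boundaries hide. In the plane the construction adapts unpredictable paths. In space, two boundaries share too many edges for the usual intersection count to give the right exponent. Our main new estimate shows that their contributions cancel. For planar recovery, enlarging the blocks is rate-optimal while $r\Delta^2\le c/\log^2N$, whereas an edge decoder recovers the region exactly with high probability once $r\Delta^2\ge C\log N$.

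Section 2 sets up the model. Section 3 gives the construction and the resulting limits. Section 4 compares the regimes, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Formulation

Let $d\in\{2,3\}$, $\mathscr D=\{1,\dots,N\}^d$ and $n=N^d$. We observe
$$x(s)=\mu_0+\Delta\,1_A(s)+\epsilon(s),\qquad s\in\mathscr D,\tag{1}$$
where $\epsilon$ is a centered Gaussian field on $\mathbb Z^d$ with covariance $\exp(-\|s-s'\|/r)$. The parameters $\mu_0$, $\Delta\in(0,1]$ and $r\ge1$ are known and may depend on $N$. We set $\mu_0=0$ and write
$$\lambda=r\Delta^2 .$$
Up to constants, $\lambda$ is the squared signal-to-noise ratio of one difference across the boundary of $A$. Our lower bounds apply to all procedures, including randomized ones such as SCUSUM.

Let $\partial A$ be the set of nearest-neighbor edges of $\mathbb Z^d$ with exactly one endpoint in $A$. Put $\mathscr D_i=\{1+i,\dots,N-i\}^d$. The classes of regions are
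$$\mathcal A=\{A\subset\mathscr D_2:\ |\partial A|\le LN^{d-1}\},\qquad \mathcal A_\theta=\{A\in\mathcal A:\ |A|\ge\theta n\}.$$
Here $L\ge1$ and $\theta\in(0,\theta_0]$ are fixed, and $\theta_0$ is a small absolute constant given in Appendix C. The detection error of a class $\mathcal B$ and the minimax misclassification rate are
$$\mathrm{Err}(\mathcal B)=\inf_{\text{tests }T}\Big\{\mathbb P_\varnothing(T=1)+\max_{A\in\mathcal B}\mathbb P_A(T=0)\Big\},\qquad R=\inf_{\hat A}\max_{A\in\mathcal A}\frac{\mathbb E_A|\hat A\triangle A|}{n}.$$

The positive constants $c,C$ may change from line to line. They never depend on $N$, $r$, $\Delta$ or the scale $\ell$ used below. The theorems hold for all sufficiently large $N$, uniformly in $r$ and $\Delta$.

## 3 Proposed construction

The lower bounds have two steps. Section 3.1 reduces the statistical problem to a geometric one, and Section 3.2 solves the geometric problem. Sections 3.3 and 3.4 give the consequences, together with procedures that attain the limits.

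### 3.1 The first step: reduction to a signed overlap

Let $\Lambda u(s)=\sum_{s'\sim s}\{u(s)-u(s')\}$ be the lattice Laplacian, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\ell^2(\mathbb Z^d)$. We remove part of the noise so that the remainder has a local precision operator.

**Lemma 1.**

(i) *For every finitely supported $u$,*
$$\operatorname{Var}\langle u,\epsilon\rangle\le Cr^d\|u\|^2,\qquad \operatorname{Var}\langle u,\Lambda\epsilon\rangle\le C\|u\|^2/r .$$

(ii) *There are an absolute constant $C_0$ and a stationary Gaussian field $\eta$ with the following properties. The data (1) can be simulated from $\tilde x=\Delta1_A+\eta$ without knowing $A$. If $S$ is a random subset of a finite box, the likelihood ratio $Z$ of $\tilde x$ for the mixture $A=S$ against $A=\varnothing$ satisfies*
$$\mathbb E_\varnothing Z^2=\Psi(S):=\mathbb E\exp\Big\{C_0\Delta^2r^{-d}|S\cap S'|+C_0\lambda\langle1_S,\Lambda^{d-1}1_{S'}\rangle\Big\},\tag{2}$$
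*where $S'$ is an independent copy of $S$.*

The first term in (2) comes from the interiors. The second is a signed sum over the places where the two boundaries meet.

### 3.2 The second step: a random region with small overlap

Write $s=(y,z)$ with $y\in\mathbb Z^{d-1}$ and $z\in\mathbb Z$. Fix a smooth $\phi:\mathbb R^{d-1}\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^{d-1}$ and is supported in $(-1,1)^{d-1}$. Let the $U_{i,p}$ be independent and uniform on $[0,2\pi]$, and define
$$V(y)=\sum_{i=1}^{10}\cos\Big(\sum_{p\in\mathbb Z^{d-1}}U_{i,p}\,\phi(y-p)\Big).$$
This field is bounded, smooth and of finite range. It also has the same smooth marginal law at every point, which is what produces the cancellation.

For $\ell=2^J$ with $J\ge1$, take independent copies $V_0,\dots,V_J$ and set
$$h(y)=\frac1J\sum_{j=0}^J2^jV_j(2^{-j}y),\qquad g(y)=\ell\,\phi(y/\ell),$$
$$S_\ell=\{(y,z)\in\mathbb Z^d:\ h(y)-g(y)\le z<h(y)+g(y)\}.$$
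Thus $S_\ell$ is a fixed lens sheared by a random Lipschitz function.

**Lemma 2.** *There is an absolute constant $C_*\ge4$ such that, for every outcome,*
$$S_\ell\subset[-21\ell,21\ell]^d,\qquad \ell^d\le|S_\ell|\le(2\ell)^d,\qquad |\partial S_\ell|\le C_*\ell^{d-1}.$$
*Moreover, for independent copies $S,S'$ of $S_\ell$,*
$$\mathbb E\exp\{a\langle1_S,\Lambda^{d-1}1_{S'}\rangle\}\le2\quad\text{whenever}\quad 0\le a\le\begin{cases}cJ^{-2},&d=2,\\ cJ^{-5}\ell^{-1/2},&d=3.\end{cases}$$

When $d=3$, each boundary occupies order $\ell^2$ of the order $\ell^3$ available edges. By Cauchy–Schwarz, two copies share at least $c\ell$ edges on average. Lemma 2 bounds the signed overlap on the much smaller scale $J^5\sqrt\ell$.

### 3.3 The detection limit

**Theorem 1.** *Fix $\delta\in(0,1)$, and put $\kappa_2=2$, $\kappa_3=5$. In model (1):*

(i) *$\mathrm{Err}(\mathcal A_\theta)\ge1-\delta$ if*
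$$\Delta^2\le c\min\Big\{\Big(\frac rN\Big)^d,\ \frac1{rN^{d/2-1}(\log N)^{\kappa_d}}\Big\}.$$

(ii) *$\mathrm{Err}(\mathcal A_\theta)\le\delta$ if*
$$\Delta^2\ge C\min\Big\{\Big(\frac rN\Big)^d,\ \frac1{rN^{d/2-1}}\Big\}.$$

Part (ii) uses either the sum of the data or the sum of squares of $\Lambda x$. Hence no search over shapes can improve on these two statistics by more than a logarithmic factor. For the families used by scan statistics, the situation is different.

**Proposition 1.** *Fix $\delta\in(0,1)$ and $D>0$, and let $\mathcal B\subset\mathcal A_\theta$ satisfy $1\le|\mathcal B|\le n^D$. Then*
$$\mathrm{Err}(\mathcal B)\le\delta\quad\text{if}\quad\Delta^2\ge C\min\Big\{\Big(\frac rN\Big)^d,\frac{\log N}{rN^{d-1}}\Big\},$$
$$\mathrm{Err}(\mathcal B)\ge1-\delta\quad\text{if}\quad\Delta^2\le c\min\Big\{\Big(\frac rN\Big)^d,\frac1{rN^{d-1}}\Big\}.$$

Balls, ellipsoids and boxes have finite VC dimension, so their digitizations in $\mathcal A_\theta$ form such families.

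### 3.4 Misclassification rate and neighbor size

Now let $d=2$, and define
$$\rho=\min\Big\{1,\ \frac r{N\Delta}\sqrt{\log\Big(e+\frac{N\Delta}r\Big)}\Big\}.$$

**Algorithm 1 (block thresholding).** The inputs are an image and an integer neighbor size $1\le k\le N$.

1. Divide $\mathscr D$ into rectangles whose side lengths lie in $[k,2k)$.
2. Return the union of the rectangles on which the image has average at least $1/2$.

**Algorithm 2 (edge decoding).** The inputs are $x$ and $k$.

1. Let $\hat E$ be the set of edges in $\mathscr D_1$ with $\Lambda x>\Delta/2$ at one endpoint and $\Lambda x<-\Delta/2$ at the other.
2. Find $\tilde A\subset\mathscr D_2$ minimizing $|\partial\tilde A\,\triangle\,\hat E|$.
3. Apply Algorithm 1 to the image $1_{\tilde A}$.

Step 2 finds a ground state of a planar Ising model without external field, which takes polynomial time (Barahona, 1982). This decoding rule and its analysis through cycles come from Dennis et al. (2002); see also Globerson et al. (2015).

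**Theorem 2.** *Let $d=2$ in model (1).*

(i) *For all $r$ and $\Delta$, Algorithm 1 applied to $x/\Delta$ with a suitable $k\asymp N\rho$ has misclassification rate at most $C\rho$ on $\mathcal A$. If $\lambda\le c/\log^2N$, then $R\ge c\rho$.*

(ii) *If $C\le\lambda\le c\log N$, then*
$$R\asymp\min\Big\{\rho,\ \frac{\log N}{\lambda N}\Big\}.$$
*Algorithm 2 with a suitable $k\asymp\lambda^{-1}\log N$ attains the second term.*

(iii) *If $\lambda\ge C\log N$, then for every $A\in\mathcal A$, Algorithm 2 with $k=1$ returns $A$ with probability at least $1-1/n$.*

Part (i) makes the suggestion of Zhang and Zhu precise. A neighbor size of $r/\Delta$, times a square-root logarithm and capped at $N$, is rate-optimal for small $\lambda$. In that regime no use of the covariance improves on block means by more than a constant. The upper bound concerns Algorithm 1, and we do not claim it for SCUSUM itself.

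## 4 Comparison Study

Table 1 evaluates Theorem 1 and Proposition 1. The least favorable range is the one at which the two terms of the minimum agree.

**Table 1.** Smallest detectable $\Delta$, up to logarithmic factors.

| $d$ | Regions | $r=1$ | Least favorable $r$ | $r=N$ |
|---|---|---|---|---|
| 2 | balls or boxes | $n^{-1/2}$ | $n^{-1/3}$, at $r=N^{1/3}$ | $n^{-1/2}$ |
| 2 | $\mathcal A_\theta$ | $n^{-1/2}$ | $n^{-1/6}$, at $r=N^{2/3}$ | $n^{-1/4}$ |
| 3 | balls or boxes | $n^{-1/2}$ | $n^{-3/8}$, at $r=N^{1/4}$ | $n^{-1/2}$ |
| 3 | $\mathcal A_\theta$ | $n^{-1/2}$ | $n^{-3/16}$, at $r=N^{5/8}$ | $n^{-1/4}$ |

An irregular shape costs nothing in rate under short-range noise, but it costs a power of $n$ when the range is long.

For planar recovery, take $\Delta=n^{-\alpha}$ and $r=n^\beta$ with fixed $0<\alpha<\frac12$ and $\beta\ge0$. Theorem 2 gives
$$R=n^{-(1/2-\alpha-\beta)_++o(1)}\quad\text{if }\beta<2\alpha,$$
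and exact recovery with probability tending to one if $\beta>2\alpha$. The risk therefore rises with the range and then collapses.

When $\alpha>1/6$, the rate $R$ stays bounded away from zero for $\frac12-\alpha\le\beta<2\alpha$. For example, take $\Delta=n^{-1/5}$.

- For $\beta<0.3$, the region can be recovered consistently.
- For $0.3<\beta<0.4$, no test detects its presence asymptotically better than guessing, in the worst case over $\mathcal A_\theta$.
- For $\beta>0.4$, every site is classified correctly with high probability.

## 5 Conclusion

For Gaussian noise with known exponential covariance, we found the detection limit for bounded-perimeter regions in dimensions two and three, up to logarithmic factors. In the plane we also showed how long enlarging the blocks remains optimal, and what replaces it.

Some gaps remain. Theorem 1 leaves a factor $(\log N)^{\kappa_d}$ in $\Delta^2$. Theorem 2 does not determine $R$ when $c/\log^2N<\lambda<C$, or the constant in the threshold $\lambda\asymp\log N$ for exact recovery. Our procedures use the parameters of the model. Adaptation to those parameters, and the misclassification rate in dimension three, are not treated here.

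## References

- Arias-Castro, E., Candès, E. J. and Durand, A. (2011). Detection of an anomalous cluster in a network. *Ann. Statist.* 39.
- Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.
- Barahona, F. (1982). On the computational complexity of Ising spin glass models. *J. Phys. A* 15.
- Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* 26.
- Bonnerjee, S., Karmakar, S. and Michailidis, G. (2026). Fast localization of anomalous patches in spatial data under dependence. arXiv:2603.27546.
- Chatterjee, S. and Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. arXiv:1704.05991.
- Dennis, E., Kitaev, A., Landahl, A. and Preskill, J. (2002). Topological quantum memory. *J. Math. Phys.* 43.
- Enikeeva, F., Munk, A., Pohlmann, M. and Werner, F. (2020). Bump detection in the presence of dependency: Does it ease or does it load? arXiv:1906.08017.
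- Globerson, A., Roughgarden, T., Sontag, D. and Yildirim, C. (2015). How hard is inference for structured prediction? *ICML*.
- Häggström, O. and Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.* 26.
- Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38.
- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.
- Keshavarz, H., Scott, C. and Nguyen, X. (2018). Optimal change point detection in Gaussian processes. arXiv:1506.01338.
- Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- Wang, B. and Zheng, C. (2025). Optimal spatial anomaly detection. arXiv:2510.22330.
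- Zhang, X. and Zhu, Z. (2019). Spatial CUSUM for signal region detection. arXiv:1904.03246.

## Appendix A. Proof for Lemma 1

By Poisson summation, the spectral density of $\epsilon$ on $[-\pi,\pi]^d$ is
$$f(\omega)=\sum_{s\in\mathbb Z^d}e^{-\|s\|/r}e^{-i\omega\cdot s}=c_d\sum_{m\in\mathbb Z^d}\frac{r^d}{(1+r^2\|\omega+2\pi m\|^2)^{(d+1)/2}}.$$
The terms with $m\ne0$ sum to at most $C/r$. The term $m=0$ is at least $c/r$, because $r\ge1$. Hence
$$f(\omega)\asymp r^d(1+r^2\|\omega\|^2)^{-(d+1)/2}.$$
The symbol of $\Lambda$ is $\sigma(\omega)=\sum_i2(1-\cos\omega_i)\asymp\|\omega\|^2$. Since $2(d-1)\le d+1\le4$, we obtain
$$f\le Cr^d,\qquad\sigma^2f\le C/r,\qquad 1/f\le C_0(r^{-d}+r\sigma^{d-1})=:q .$$
The first two inequalities and Parseval's identity give (i).

For (ii), write $\epsilon=\eta+\zeta$ in law, where $\eta$ and $\zeta$ are independent stationary Gaussian fields with spectral densities $1/q$ and $f-1/q\ge0$. Adding $\zeta$ to $\tilde x$ and restricting to $\mathscr D$ simulates (1).

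Let $Q=C_0(r^{-d}I+r\Lambda^{d-1})$, which has symbol $q$. If $u$ is finitely supported, so is $Qu$, and $\operatorname{Cov}(\eta(s),\langle Qu,\eta\rangle)=u(s)$. The likelihood ratio for the shift $u$ is therefore
$$\exp\{\langle Qu,\tilde x\rangle-\tfrac12\langle u,Qu\rangle\}.$$
The product of the ratios for $u$ and $u'$ has null expectation $\exp\langle u,Qu'\rangle$. Averaging over $u=\Delta1_S$ and $u'=\Delta1_{S'}$ gives (2). This last step is the usual second-moment identity (Ingster and Suslina, 2003). ∎

## Appendix B. Proof for Lemma 2

The field $V$ has three properties.

- **(V1)** $|V|\le10$, and its derivatives of orders one to four are bounded by a deterministic constant.
- **(V2)** $V(y)$ depends only on the $U_{i,p}$ with $\|y-p\|_\infty<1$. Hence it is independent of $\{V(y'):\|y'-y\|_\infty\ge2\}$.
- **(V3)** The law of $V(y)$ does not depend on $y$, and its distribution function has four bounded continuous derivatives.

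The first two are immediate. For (V3), every $y$ has some $p$ with $\phi(y-p)=1$, so the ten phases are independent and uniform modulo $2\pi$. The characteristic function of $V(y)$ is thus the tenth power of the Bessel function of order zero. It is $O(|t|^{-5})$, so the density has three bounded continuous derivatives.

**Geometry.** By (V1), $|h|\le20\ell$, and both $h$ and $g$ are $C$-Lipschitz. Also $0\le g\le\ell$, with $g=\ell$ for $\|y\|_\infty\le\ell/2$ and $g=0$ for $\|y\|_\infty\ge\ell$. This gives the containment and volume bounds. Next,
$$1_S(y,z)=1\{h(y)\le z+g(y)\}-1\{h(y)\le z-g(y)\}.\tag{3}$$
One of these two indicators changes along each edge of $\partial S$. Each endpoint $(y,z)$ of such an edge therefore satisfies
$$\|y\|_\infty\le\ell,\qquad\min_\pm|z\pm g(y)-h(y)|\le C.\tag{4}$$
In particular $|\partial S|\le C_*\ell^{d-1}$.

The next lemma is a version of the unpredictability argument of Häggström and Mossel (1998).

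**Lemma 3.** *Let $w=2^j$ with $0\le j\le J$. Let $Y\subset w\mathbb Z^{d-1}\cap[-2\ell,2\ell]^{d-1}$ lie on a line parallel to the first axis. For $y\in Y$, let $T_y\subset\mathbb R$ be a deterministic Borel set of length at most $Cw$. Then $M=\#\{y\in Y:h(y)\in T_y\}$ satisfies $\mathbb E\exp(cM/J^2)\le2$.*

*Proof.* Take points $y_1,\dots,y_q$ of $Y$ in increasing order along the line. Conditioning on $V_0,\dots,V_{J-1}$ and using (V3) gives
$$\mathbb P(h(y_1)\in T_{y_1})\le CJw/\ell .$$

Suppose $\|y_i-y_{i-1}\|=tw\ge2$. Let $m\le J$ be the largest integer with $2^{m+1}\le tw$. Since $tw\le4\ell$, we have $2^m\ge tw/4$. By (V2), $V_m(2^{-m}y_i)$ is independent of the collection formed by the other fields and the values $V_m(2^{-m}y_{i'})$, $i'<i$. Its density is bounded, so
$$\mathbb P\big(h(y_i)\in T_{y_i}\mid h(y_1),\dots,h(y_{i-1})\big)\le CJw2^{-m}\le C'J/t .$$
The final bound is trivial when $tw=1$.

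There are at most $5\ell/w$ choices of $y_1$, and $\sum_{t\le4\ell}1/t\le CJ$. Summing over $y_1$ and the gaps gives $\mathbb E\binom Mq\le(CJ^2)^q$. With $v=1/(2CJ^2)$, it follows that $\mathbb E(1+v)^M=\sum_qv^q\,\mathbb E\binom Mq\le2$. ∎

From now on, condition on the function $h'$ that defines $S'$, and put
$$P(y)=\{h'(y)-2g(y),\ h'(y),\ h'(y)+2g(y)\}.$$

**The case $d=2$.** Summation by parts gives $\langle1_S,\Lambda1_{S'}\rangle\le|\partial S\cap\partial S'|$. By (4), each column meets at most $C$ edges of $\partial S$. A column $y$ meets a common edge only if $|y|\le\ell$ and $\operatorname{dist}(h(y),P(y))\le C$. Lemma 3 with $w=1$ finishes this case.

**The case $d=3$.** We reveal the scales from coarse to fine.

*Step 1: conditional means are smooth.* For $0\le j\le J+1$, let
$$\mathcal F_j=\sigma(V_j,\dots,V_J),\qquad H_j(y)=\frac1J\sum_{i=j}^J2^iV_i(2^{-i}y).$$
Here $\mathcal F_{J+1}$ is trivial and $H_{J+1}=0$. The remainder $h(y)-H_j(y)$ is independent of $\mathcal F_j$ and is at most $10\cdot2^j$ in absolute value. By (V3), its distribution function $F_j$ does not depend on $y$. Thus (3) gives
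$$u_j:=\mathbb E[1_S\mid\mathcal F_j]=u_j^+-u_j^-,\qquad u_j^\pm(y,z)=F_j\big(z\pm g(y)-H_j(y)\big).$$

Let $j\ge1$ and $1\le m\le4$. The remainder contains the independent summand $J^{-1}2^{j-1}V_{j-1}(2^{1-j}y)$, so $\|F_j^{(m)}\|_\infty\le C(J2^{-j})^m$. The derivatives of order $m$ of $z\pm g(y)-H_j(y)$ are bounded by $C2^{j(1-m)}$.

By the chain rule, a fourth derivative of $u_j^\pm$ is a sum of boundedly many terms. Each is $F_j^{(m)}$ times $m$ inner derivatives whose orders total four, so each is at most $C(J2^{-j})^m2^{j(m-4)}$. Since $\Lambda^2$ is a sum of fourth differences,
$$\|\Lambda^2u_j^\pm\|_\infty\le CJ^42^{-4j}.\tag{5}$$
This holds for all values of the underlying uniform variables. It also holds for $j=0$, because $0\le u_0^\pm\le1$.

Put $O_j=\langle u_j,\Lambda^21_{S'}\rangle=\langle\Lambda^2u_j,1_{S'}\rangle$. Then $O_0$ is the signed overlap, $O_j=\mathbb E[O_0\mid\mathcal F_j]$, and (5) gives $|O_{J+1}|\le CJ^4/\ell$.

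*Step 2: each variable has a small, local effect.* Fix $j\le J$, put $w=2^j$, and condition on $\mathcal F_{j+1}$. Then $O_j$ is a function of the independent vectors $U_p=(U_{i,p})_{i\le10}$ that define $V_j$. Only indices with $\|wp\|_\infty\le2\ell$ matter, because $u_j(y,\cdot)=0$ when $\|y\|_\infty\ge\ell$.

Changing one $U_p$ changes $u_j^\pm$ by a function $\xi^\pm$ supported in the box
$$\|y-wp\|_\infty<w,\qquad|z\pm g(wp)-H_{j+1}(wp)|\le Cw .$$
Indeed, $F_j$ is constant on each side of $[-10w,10w]$, we have $|H_j-H_{j+1}|\le10w$, and $g$ and $H_{j+1}$ are $C$-Lipschitz. So $\Lambda^2\xi^\pm$ is supported on at most $Cw^3$ sites, and (5) yields
$$|\langle\xi^\pm,\Lambda^21_{S'}\rangle|=|\langle\Lambda^2\xi^\pm,1_{S'}\rangle|\le CJ^4/w .\tag{6}$$

The left side of (6) is zero unless the box contains a site where $\Lambda^21_{S'}\ne0$. Such a site is within distance two of an endpoint of an edge of $\partial S'$. By (4) for $S'$, this forces
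$$\operatorname{dist}\big(H_{j+1}(wp),P(wp)\big)\le Cw.\tag{7}$$
Let $M_j$ be the number of $p$ with $\|wp\|_\infty\le2\ell$ that satisfy (7). It is $\mathcal F_{j+1}$-measurable.

*Step 3: concentration.* We use the bounded differences inequality (McDiarmid, 1989). If a function $X$ of independent variables changes by at most $c_p$ when the $p$th variable changes, then $\mathbb Ee^{t(X-\mathbb EX)}\le\exp(t^2\sum_pc_p^2/8)$. By Step 2,
$$\mathbb E\big[e^{t(O_j-O_{j+1})}\mid\mathcal F_{j+1}\big]\le\exp\big(C_1t^2J^84^{-j}M_j\big).$$
Let $W=\sum_{j=0}^J4^{-j}M_j$. Conditioning successively on $\mathcal F_1,\dots,\mathcal F_{J+1}$ gives
$$\mathbb E\exp\{2a(O_0-O_{J+1})-4C_1a^2J^8W\}\le1 .$$
By Cauchy–Schwarz,
$$\mathbb Ee^{aO_0}\le e^{CaJ^4/\ell}\,\big(\mathbb E\exp\{4C_1a^2J^8W\}\big)^{1/2}.\tag{8}$$

*Step 4: few indices satisfy (7).* Split $M_j$ into counts along at most $5\ell/w$ rows. Since $|h-H_{j+1}|\le20w$, condition (7) implies $\operatorname{dist}(h(wp),P(wp))\le Cw$. Each row count is therefore at most a count of the kind in Lemma 3.

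Now $W$ is a positive combination of row counts, with total weight at most $5\ell\sum_j8^{-j}\le6\ell$. Convexity of the exponential gives
$$\mathbb E\exp\{cW/(6\ell J^2)\}\le2,$$
with no independence between rows required. If $a\le c'J^{-5}\ell^{-1/2}$ and $c'$ is small, both factors on the right of (8) are at most $\sqrt2$. The bound is uniform in $h'$, which proves Lemma 2. ∎

## Appendix C. Proof for Theorem 1 and Proposition 1

Set $c_1=\min\{10^{-5},1/C_*\}$ and $\theta_0=(c_1/2)^3$. Lemma 1(ii) and Cauchy–Schwarz show that, for any random $S$ with values in $\mathcal B$,
$$\mathrm{Err}(\mathcal B)\ge1-\tfrac12\mathbb E_\varnothing|Z-1|\ge1-\tfrac12\sqrt{\Psi(S)-1}.\tag{9}$$

**Theorem 1(i).** Let $\ell$ be the power of two in $(c_1N/2,c_1N]$, and translate $S_\ell$ to the center of $\mathscr D$. By Lemma 2, the resulting set $S$ always belongs to $\mathcal A_\theta$.

Let $c$ be the constant in the hypothesis, and let $a_0$ be the upper limit for $a$ in Lemma 2. The first term in the exponent of (2) is at most $C_0c$, and $C_0\lambda\le Cc\,a_0$. If $Cc\le1$, Jensen's inequality gives $\Psi(S)\le e^{C_0c}\,2^{Cc}$. Take $c$ small and apply (9).

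**Theorem 1(ii).** The average of $x$ has mean zero under the null and at least $\theta\Delta$ under every alternative. Its variance is at most $Cr^d/n$. By Chebyshev's inequality, the threshold $\theta\Delta/2$ works when $\Delta^2\ge C(r/N)^d$.

For the other term, note that $\Lambda x$ is observed on $\mathscr D_1$, which contains the support of $\Lambda1_A$. The function $\Lambda1_A$ is integer-valued. With the lattice isoperimetric inequality, this gives, for $A\in\mathcal A_\theta$,
$$\|\Lambda1_A\|^2\ge\|\Lambda1_A\|_1\ge\langle1_A,\Lambda1_A\rangle=|\partial A|\ge|A|^{(d-1)/d}\ge cN^{d-1}.\tag{10}$$

Let $\Sigma$ be the covariance matrix of $\Lambda\epsilon$ on $\mathscr D_1$. Lemma 1(i) gives $\|\Sigma\|\le C/r$. Put $v=\Delta\Lambda1_A$ and
$$T=\sum_{s\in\mathscr D_1}(\Lambda x(s))^2-\operatorname{tr}\Sigma .$$
Then
$$\mathbb E_AT=\|v\|^2,\qquad\operatorname{Var}_AT=2\operatorname{tr}\Sigma^2+4\langle v,\Sigma v\rangle\le Cn/r^2+C\|v\|^2/r .$$
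By (10), every alternative has $\|v\|^2\ge m:=c\Delta^2N^{d-1}$. Rejecting when $T\ge m/2$ has total error at most $Cn/(rm)^2+C/(rm)$. This is at most $\delta$ when $\lambda\ge CN^{1-d/2}$. ∎

**Proposition 1.** The average of $x$ again handles the first term. For $B\in\mathcal B$, the statistic $\langle\Lambda x,\Lambda1_B\rangle/\|\Lambda1_B\|$ is Gaussian with variance at most $C/r$. Its mean is zero under the null. By (10), its mean is at least $c\Delta N^{(d-1)/2}$ when $A=B$. Reject if any of these statistics exceeds half of that value. The total error is at most $(n^D+1)\exp(-c\lambda N^{d-1})$, which gives the upper bound.

For the lower bound, let $S$ be one fixed member of $\mathcal B$. Since $0\le\sigma\le4d$, we have $\langle1_S,\Lambda^{d-1}1_S\rangle\le C|\partial S|\le CN^{d-1}$. Now apply (2) and (9). ∎

## Appendix D. Proof for Theorem 2

### D.1 Lower bounds

**Lemma 4.** *Let $1\le\ell\le c_1N$ be an integer. Let $S\subset[-21\ell,21\ell]^2$ be a random set that always satisfies $|S|\ge\ell^2$ and $|\partial S|\le C_*\ell$. If $\Psi(S)\le N/\ell$, then $R\ge c\ell/N$.*

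*Proof.* The grid contains at least $10^{-4}(N/\ell)^2$ disjoint squares of side $50\ell$, which we call slots. Each holds a translate of $[-21\ell,21\ell]^2$ with a margin of at least two sites. Form $b=\lfloor c_1N/\ell\rfloor$ disjoint groups of $K=\lceil4N/\ell\rceil$ slots.

Independently in each group, choose a slot uniformly and place a copy of $S$ in it. The union $A$ has $|\partial A|\le bC_*\ell\le N$, so $A\in\mathcal A$.

Fix one group. Reveal $\tilde x$ and the contents of all other groups, and subtract their signal. Let $Z_i$ be the likelihood ratio of slot $i$ being occupied against the group being empty. By stationarity, $\mathbb E_\varnothing Z_i^2=\Psi(S)$. Any guess $\hat\imath$, possibly randomized, is correct with probability
$$\frac1K\,\mathbb E_\varnothing Z_{\hat\imath}\le\frac1K\Big(\sum_i\mathbb E_\varnothing Z_i^2\Big)^{1/2}=\sqrt{\Psi(S)/K}\le\frac12 .$$

Given an estimator $\hat A$, let $\hat\imath$ be a slot of the group containing the most sites of $\hat A$. If this guess is wrong, the false positives in slot $\hat\imath$ are at least as numerous as the true positives in the occupied slot. The group then contains at least $|S|\ge\ell^2$ errors. Summing over the groups gives $R\ge b\ell^2/(2n)\ge c\ell/N$. ∎

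Put $t=r/(N\Delta)$. We first check that
$$\rho^2/t^2\le2\log(e/\rho).$$
For $t\ge1$ this is clear. For $t<1$ we have $\rho^2\le t^2(e+1/t)\le4t$, and hence $\rho^2/t^2\le\log(e+1/t)\le\log(7/\rho^2)$.

Let $c_2\le\min\{c_1,1/(16C_0)\}$ be a sufficiently small constant. If $\ell\le c_2N\rho$ and $|S|\le4\ell^2$, then
$$\exp\{C_0\Delta^2r^{-2}|S\cap S'|\}\le\exp\{4C_0c_2^2\rho^2/t^2\}\le(e/\rho)^{1/4}\le(N/\ell)^{1/4}.\tag{11}$$
Also, $r/\Delta\ge1$ implies $N\rho\ge\sqrt{(\log N)/2}$, as one sees by treating $r/\Delta\le\sqrt N$ and $r/\Delta>\sqrt N$ separately. Thus $c_2N\rho\ge2$ for large $N$.

For part (i), take $S=S_\ell$, where $\ell$ is the largest power of two not exceeding $c_2N\rho$. If $\lambda\le c/\log^2N$, then Lemma 2 and (11) give $\Psi(S)\le2(N/\ell)^{1/4}\le N/\ell$. Lemma 4 yields $R\ge c\rho$.

For part (ii), suppose $1\le\lambda\le c_2\log N$. Let $S$ be a fixed square of side
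$$\ell=\big\lfloor c_2\min\{N\rho,\ \lambda^{-1}\log N\}\big\rfloor\in[1,\log N].$$
Since $\langle1_S,\Lambda1_S\rangle=4\ell$, we get
$$\Psi(S)\le(N/\ell)^{1/4}e^{4C_0\lambda\ell}\le(N/\ell)^{1/4}N^{1/4}\le N/\ell .$$
Lemma 4 gives the lower bound in (ii).

### D.2 Algorithm 1

For a block $B$, let $p_B=|A\cap B|/|B|$ and $m_B=\min\{|A\cap B|,|B\setminus A|\}$. Join each site of $A\cap B$ to each site of $B\setminus A$ by a path that runs first horizontally and then vertically. There are at least $m_B|B|/2$ such paths, and each uses an edge of $\partial A$ inside $B$. No edge is used more than $2k|B|$ times. Hence $\sum_Bm_B\le4k|\partial A|$.

Let $\hat p_B$ be the average of the input image on $B$, and suppose $|\hat p_B-p_B|<1/4$. If $m_B\le|B|/4$, the block receives its majority label and has $m_B$ errors. Otherwise it has at most $|B|<4m_B$ errors. Therefore
$$\frac{\mathbb E_A|\hat A\triangle A|}n\le\frac{16Lk}N+\max_B\mathbb P_A\big(|\hat p_B-p_B|\ge\tfrac14\big).\tag{12}$$

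For the input $x/\Delta$, Lemma 1(i) bounds the last probability by $2\exp(-c\Delta^2k^2/r^2)$. Take $k=\min\{N,\lceil CN\rho\rceil\}$ with $C$ large. If $k=N$, then $\rho\ge c$ and the claim is trivial. Otherwise the probability is at most $2/(e+1/t)\le2t\le2\rho$. This proves the upper bound in (i), and so also the first term of the upper bound in (ii).

### D.3 Algorithm 2

Assume $\lambda\ge C$. Call a site of $\mathscr D_1$ *bad* if $|\Lambda\epsilon|\ge\Delta/2$ there. Call an edge *wrong* if it lies in $\hat E\triangle\partial A$. An edge belongs to $\partial A$ exactly when $\Lambda1_A\ge1$ at one endpoint and $\Lambda1_A\le-1$ at the other. Thus every wrong edge has a bad endpoint.

By Lemma 1(i) and a union bound over signs, $q$ given sites are all bad with probability at most $2^qe^{-c\lambda q}$. If at least half of $m$ given edges are wrong, then at least $m/8$ of their at most $2m$ endpoints are bad. A further union bound gives
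$$\mathbb P(\text{at least half of }m\text{ given edges are wrong})\le C^me^{-c\lambda m/8}\le e^{-2\nu m},\tag{13}$$
where $\nu=c_3\lambda$ for a constant $c_3>0$.

The edges dual to $\partial(\tilde A\triangle A)=\partial\tilde A\triangle\partial A$ form a graph with even degrees. Split it into edge-disjoint simple cycles $\Gamma_i$. The set $I(\Gamma_i)$ of sites enclosed by $\Gamma_i$ lies in $\mathscr D_2$. The symmetric difference of these sets is $\tilde A\triangle A$, since finite sets with the same edge boundary coincide.

Comparing $\tilde A$ with the competitor $\tilde A\triangle I(\Gamma_i)$ shows that at most half of the edges of $\Gamma_i$ lie in $\partial\tilde A\triangle\hat E$. Each edge of $\Gamma_i$ belongs to exactly one of $\partial\tilde A$ and $\partial A$. Hence at least half of the edges of every $\Gamma_i$ are wrong.

Fix a block $B$. For a simple dual cycle $\Gamma$, put
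$$a(\Gamma)=|I(\Gamma)\cap B|\le\min\{|\Gamma|^2/16,\ 4k^2\}\le k|\Gamma| .$$
Let $X=|(\tilde A\triangle A)\cap B|$ and $\tau=\nu/k$. Then
$$e^{\tau X}\le\prod_i\big\{1+(e^{\tau a(\Gamma_i)}-1)\big\}.$$
Expand the product. Enlarge the resulting sum to run over all finite families of edge-disjoint simple cycles in which every cycle is at least half wrong. Applying (13) to the union of each family gives
$$\mathbb Ee^{\tau X}\le\exp\Big\{\sum_\Gamma(e^{\tau a(\Gamma)}-1)e^{-2\nu|\Gamma|}\Big\}\le\exp\Big\{\tau\sum_\Gamma a(\Gamma)e^{-\nu|\Gamma|}\Big\}.$$
The second inequality uses $e^u-1\le ue^u$ and $\tau a(\Gamma)\le\nu|\Gamma|$.

At most $m3^m$ simple cycles of length $m$ surround a given site. For $\lambda\ge C$, the last sum is therefore at most $|B|\sum_{m\ge4}m3^me^{-\nu m}\le|B|/8$. By Markov's inequality,
$$\mathbb P(X\ge|B|/4)\le e^{-\tau|B|/8}\le e^{-\nu k/8}.$$

Choose $k=\lceil32\nu^{-1}\log N\rceil$, so that this probability is at most $N^{-4}$. For the input $1_{\tilde A}$ we have $|\hat p_B-p_B|\le X/|B|$. When $\lambda\le\log N$, (12) bounds the misclassification rate by $C\log N/(\lambda N)$, which completes (ii).

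When $\nu\ge32\log N$, we have $k=1$. Each site is then misclassified with probability at most $N^{-4}$, and a union bound over the $N^2$ sites proves (iii). ∎
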